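# Learning Threshold Functions with Small Weights is Hard even with Proper Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C_t$ be the class of threshold functions on $n$ boolean variables with weights in $\{0,\dots,t\}$. Abboud, Agha, Bshouty, Radwan and Saleh showed that $C_t$ is learnable from membership queries for constant $t$. We show that for large $t$ it remains hard when equivalence queries with hypotheses in $C_t$ are added: for $n^6\le t\le 2^{n/100}$, a learner needs $2^n/t^{O(1)}$ queries. We then allow hypotheses with weights up to $Kt$. For $1\le K\le n$ and $n^3\le t\le 2^{n/6}$, the optimal number of queries lies between $2^{\Omega(n/K)}$ and $2^{O((n/K)\log n)}$. The lower bounds are unconditional and hold for randomized learners. The upper bound counts queries and not running time.

## 1 Introduction

In exact learning [A88] a learner must identify an unknown member $f$ of a known class. A *membership query* reveals $f(x)$ at a point of the learner's choice. An *equivalence query* submits a hypothesis $h$, and the teacher either accepts it or returns a point where $h$ and $f$ differ. The query is *proper* if $h$ belongs to the class being learned.

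We consider the class $C_t$ of functions
$$[a_1x_1+\dots+a_nx_n\ge b],\qquad a_i\in\{0,\dots,t\},\quad b\in\mathbb Z,$$
on $\{0,1\}^n$. Abboud et al. [AABRS99] learn $C_t$ with $n^{O(t^5)}$ membership queries, and Abasi, Abdi and Bshouty [AAB14] reduce this to $n^{O(t)}$. The former paper also proves that $\Omega(\binom nt)$ membership queries are necessary for $t\le n/2$. Chistikov and Voronenko [CV10] prove an exponential bound for monotone threshold functions when subcube identity queries are added.

One might expect equivalence queries to remove the restriction to constant $t$. Each hard function of [AABRS99] differs from $[x_1+\dots+x_n\ge t]$ at one point, so a single proper equivalence query identifies it. Moreover, Maass and Turán [MT89] learn the class of *all* threshold functions with polynomially many equivalence queries. Small weights are known to make proper learning from random examples computationally hard [PV88]. We know of no earlier superpolynomial lower bound for $C_t$ with both kinds of queries.

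In this paper we show that this expectation is false. For $n^6\le t\le 2^{n/100}$ and large $n$, learning $C_t$ takes at least $2^n/t^{61}$ membership and proper equivalence queries (Theorem 5). Thus for polynomial $t\ge n^6$, reading the whole truth table is optimal up to a polynomial factor.

We then ask how much larger the weights of the hypotheses must be. Let $Q(n,t,K)$ be the optimal worst-case number of membership and equivalence queries for learning $C_t$ with hypotheses in $C_{Kt}$. For integers $1\le K\le n$ and $n^3\le t\le 2^{n/6}$ we prove (Theorems 8 and 12)
$$2^{\Omega(n/K)}\le Q(n,t,K)\le 2^{O((n/K)\log n)}.$$
In this range, $\mathrm{poly}(n)$ queries suffice when $K=\Omega(n)$ and do not suffice when $K=o(n/\log n)$. We do not know whether the factor $\log n$ can be removed. For proper queries the lower bound is superpolynomial already for $t=\omega(\log^3 n)$. A tradeoff between hypothesis size and the number of equivalence queries was proved for DNF in [HKSS12].

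Our starting point is Lemma 12 of [AABRS99], by which a block of more than $2b$ symmetric variables can be given one common weight. In general, the smallest integer representations may have to give unequal weights to symmetric variables (see [FK14]). We build functions with a symmetric block whose natural common weight is a fraction. Rounding this fraction at random gives the right value at each fixed point, except with exponentially small probability. Yet no small integer weights are right at all points.

## 2 Preliminaries

In this section we fix the model and collect four lemmas.

### 2.1 Classes and Learnability

Let $C_t^{\pm}\supseteq C_t$ be the class of threshold functions with integer weights in $[-t,t]$. Our lower bounds allow hypotheses from these larger classes, and they put no restriction on the final output. They apply to randomized learners that succeed with probability at least $1/2$ for every target and every legal teacher.

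We identify an assignment with its set of true variables, and write $w(A)$ for the total weight of a set $A$. If integer weights $w$ represent $g$, then
$$g(A)=1 \text{ and } g(B)=0\quad\Longrightarrow\quad w(A)\ge w(B)+1. \tag{1}$$
We call an application of (1) *comparing $A$ with $B$*.

The first lemma is the standard adversary argument behind approximate fingerprints and certificates [A90, H95, HPRW96].

**Lemma 1** *Let $\mathcal H\supseteq C_t$, and let $g$ be a boolean function outside $\mathcal H$. Let $f$ be a random member of $C_t$ such that $\Pr[f(x)\ne g(x)]\le\epsilon$ for every $x$. Then learning $C_t$ with hypotheses in $\mathcal H$ takes at least $1/(2\epsilon)-1$ membership and equivalence queries.*

**Proof:** For each $h\in\mathcal H$ fix a point $y_h$ with $h(y_h)\ne g(y_h)$. The teacher returns $y_h$ whenever it is a legal counterexample to $h$.

Take a learner that asks at most $q$ queries and fix its coins. Simulate it for at most $q$ queries, answering a membership query $x$ by $g(x)$ and a hypothesis $h$ by $y_h$. Record these points. If it outputs some $h\in C_t$, record $y_h$ as well.

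If $f$ agrees with $g$ on the recorded points, then the real run is the simulated one and its output is not $f$. So the success probability is at most $(q+1)\epsilon$. □

### 2.2 Three Combinatorial Facts

**Lemma 2** *Let $k$ be odd and let $i$ be an integer with $0<i<k$. If $y=\pm2^{-e_1}\pm2^{-e_2}\pm2^{-e_3}$ with integers $e_1,e_2,e_3\ge0$, then $|y-i/k|\ge 1/(432k^4)$.*

**Proof:** Order the terms so that $e_1\le e_2\le e_3$, and put $e_0=0$. Let $s$ be the first index with $2^{e_{s+1}}\ge 6k\,2^{e_s}$, or $s=3$ if there is none. Then $2^{e_s}\le(6k)^3$.

The sum of the first $s$ terms is a multiple of $2^{-e_s}$, and $i/k$ is not. Hence they differ by at least $1/(k2^{e_s})$. The remaining terms have total absolute value at most half of this. Therefore $|y-i/k|\ge 1/(2k(6k)^3)$. □

We will use a magic square whose rows give true points and whose columns give false points. This idea comes from Taylor and Zwicker [TZ95].

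**Lemma 3** *A set of entries of*
$$M=\begin{pmatrix}50&56&41\\51&63&33\\46&28&73\end{pmatrix}$$
*has sum $147$ if and only if it is a row or a column.*

**Proof:** We have $M_{pq}=49+A_pB_q$ for $A=(1,2,-3)$ and $B=(1,7,-8)$, so rows and columns have sum $147$. For a set $G$ of positions let $\alpha_q=\sum_{p:(p,q)\in G}A_p\in[-3,3]$. The sum over $G$ is $49|G|+\alpha_1+7\alpha_2-8\alpha_3$, and the last three terms total at most $48$ in absolute value.

If the sum is $147$, then $|G|=3$ and $(\alpha_1-\alpha_3)+7(\alpha_2-\alpha_3)=0$. This forces $\alpha_1=\alpha_2=\alpha_3$. The subset sums of $A$ are distinct, except that the empty and the full set both give $0$. So $G$ is a union of rows or a union of columns, and it has three entries. □

**Lemma 4** (Erdős and Rado [ER60]) *Every family of more than $K!\,(T-1)^K$ sets of size $K$ contains $T$ sets whose pairwise intersections are all equal.*

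## 3 Lower Bound for Proper Queries

In this section we prove the following.

**Theorem 5** *Let $n$ be sufficiently large and $n^6\le t\le 2^{n/100}$. Learning $C_t$ with hypotheses in $C_t^\pm$ takes at least $2^n/t^{61}$ membership and equivalence queries.*

### 3.1 The Construction

Let $\ell=\lceil\log_2t\rceil$, and let $k$ be the largest odd integer with $2k+60\ell\le n$. Put
$$\lambda=\Big\lfloor\frac{t}{100k\ell}\Big\rfloor,\quad N=k\lambda+1,\quad W=2k\lambda+k,\quad L=2N+W-2=4k\lambda+k.$$
For large $n$ we have $k\ge3$ and $\lambda\ge2000k^4$. Consequently
$$\frac{t}{50\ell}\le L+1\le\frac{t}{20\ell}. \tag{2}$$

Let $\Gamma$ be the set of positive integers at distance less than $1$ from one of $N,N/2,N/4,\dots$. Its extreme elements are $1$ and $N$, and $|\Gamma|\le2\ell$. If $2\le\gamma\in\Gamma$, then $\lfloor\gamma/2\rfloor$ and $\lceil\gamma/2\rceil$ are also in $\Gamma$.

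The random function $f$ has threshold $t$ and three kinds of variables.

1. A block $X$ of $2k$ variables. A uniformly random $k$-subset $H\subset X$ has weights $\lambda+1$, and the rest of $X$ has weights $\lambda$. The total is $W$.
2. *Chain variables.* Each has a type $\gamma\in\Gamma$ and weight $L+\gamma$. There are at least three of each type. Their numbers are chosen below so that $X$ and the chain variables weigh exactly $t-1$ together.
3. *Selectors.* There is one selector $\sigma_\theta$, of weight $t-\theta$, for each
$$\theta\in\{0,\ 2L+N+2,\ 3L+3\}\cup\{2L+\gamma+1: 2\le\gamma\in\Gamma\}.$$

To choose the chain variables, start with three of each type. Together with $X$ they weigh at most $3k\lambda+6\ell\cdot6k\lambda\le0.39t$. The missing weight is therefore between $t/2$ and $t$. Write it as $\nu(L+1)+\rho$ with $0\le\rho\le L$. By (2), $10\ell\le\nu\le50\ell$.

We write $\rho$ greedily as a sum of numbers $\gamma-1$ with $\gamma\in\Gamma$. After at most four terms $N-1$, the remainder is less than $N-1$. Given a positive remainder $\rho'<N-1$, take the largest $\gamma$ with $\gamma-1\le\rho'$. The next element of $\Gamma$ is at most $2\gamma$, so $\rho'\le2\gamma-2$, and subtracting $\gamma-1$ at least halves $\rho'$. Thus at most $\ell+4\le\nu$ terms are used. Add a variable of type $\gamma$ for each term $\gamma-1$, and then variables of type $1$ until $\nu$ variables have been added. This supplies exactly the missing weight.

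We have used at most $2k+56\ell+(2\ell+2)\le n$ variables. The others get weight $0$. Clearly $f\in C_t$. Let $g(x)$ be the more likely value of $f(x)$.

### 3.2 The Analysis

**Lemma 6** *For every $x$, $\Pr[f(x)\ne g(x)]\le 1/\binom{2k}{k}$.*

**Proof:** If $x$ contains no selector then $f(x)=0$. If it contains $\sigma_0$ or two selectors then $f(x)=1$, since $6L+6\le t$. So let $x$ contain exactly one selector $\sigma_\theta$, with $\theta>0$. Then $f(x)=1$ exactly when its other variables weigh at least $\theta$.

Three chain variables weigh at least $3L+3\ge\theta$. One chain variable and all of $X$ weigh at most $L+N+W<\theta$. Two chain variables and all of $X$ weigh at most $3L+2$. So $f(x)$ can depend on $H$ only if $\theta\ne3L+3$ and $x$ has exactly two chain variables.

Let their types be $\gamma_1,\gamma_2$, and put $S=x\cap X$ and $i=|S|$. Then
$$f(x)=[\,i\lambda+|S\cap H|\ge\tau\,],\qquad \tau=\theta-2L-\gamma_1-\gamma_2\le k\lambda+1.$$
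If this depends on $H$, then $i\ge1$ and $i\lambda<\tau\le i\lambda+k$. In particular $i\le k$.

Suppose $i<k$. We have $\tau=\gamma-\gamma_1-\gamma_2+c$ with $\gamma\in\Gamma$ and $c\in\{1,2\}$. Every element of $\Gamma$ is within $2$ of some $k\lambda2^{-e}$. Hence $|\tau-k\lambda y|\le8$ for some $y$ as in Lemma 2. This gives
$$\Big|y-\frac ik\Big|\le\frac{k+8}{k\lambda}<\frac4\lambda\le\frac1{500k^4},$$
contrary to that lemma.

So $i=k$ and $\tau=k\lambda+1$. Now $f(x)=0$ only when $H=X\setminus S$. □

**Lemma 7** $g\notin C_t^\pm$.

**Proof:** Let integer weights $w$ represent $g$. Let $r$ be a type $1$ variable with $w(r)$ largest, and let $r'$ be another variable of type $1$. We first show that every variable $v$ of type $\gamma\ge2$ satisfies
$$w(v)\ge w(r)+\gamma-1. \tag{3}$$
Note that (3) also holds for $v=r$ and $\gamma=1$.

Let $\sigma=\sigma_{2L+\gamma+1}$. For $\gamma=2$, compare $\{\sigma,v,r'\}$ with $\{\sigma,r,r'\}$. For $\gamma\ge3$, take distinct variables $v^-,v^+$ of types $\lfloor\gamma/2\rfloor,\lceil\gamma/2\rceil$, with $v^-=r$ if $\gamma=3$. Compare $\{\sigma,v,r\}$ with $\{\sigma,v^-,v^+\}$. By induction $w(v)+w(r)\ge2w(r)+\gamma-1$, which is (3).

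Next let $\sigma=\sigma_{2L+N+2}$, let $v$ have type $N$, and let $S$ consist of the $k$ lightest variables of $X$ under $w$. The point $\{\sigma,r,r'\}\cup S$ is true for $f$ unless $H=X\setminus S$, so it is true for $g$. Comparing it with $\{\sigma,v,r'\}$ and using (3) gives $w(S)\ge k\lambda+1$. By integrality some variable of $S$ weighs at least $\lambda+1$, and then so does every variable of $X\setminus S$. Hence
$$w(X)\ge W+1. \tag{4}$$

Now use the selector $\sigma_{3L+3}$. It is true together with any three variables of type $1$, and false together with $X$ and two variables of type $N$. By (3) and (4), every type $1$ variable $r''$ satisfies
$$w(r'')+2w(r)\ge2\big(w(r)+N-1\big)+W+2.$$
That is, $w(r'')\ge L+2$. By (3), every chain variable now weighs at least as much under $w$ as it does in $f$. With (4), the set $B$ consisting of $X$ and all chain variables has $w(B)\ge t$. Comparing $\{\sigma_0\}$ with $B$ gives $w(\sigma_0)>t$. □

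**Proof of Theorem 5:** Apply Lemma 1 with $1/\epsilon=\binom{2k}k$. Since $2k\ge n-60\ell-4$ and $2^\ell\le2t$, for large $n$ we have
$$\binom{2k}k\ge\frac{2^n}{2^{64}\,n\,t^{60}}\ge\frac{4\cdot2^n}{t^{61}}.$$
As $2^n/t^{61}\ge1$, the bound follows. □

## 4 Lower Bound for Larger Hypotheses

Lemma 7 only shows that some weight exceeds $t$. In this section we give a second construction, in which the loss from integrality is multiplicative. Its notation is independent of Section 3.

**Theorem 8** *There are absolute constants $c,\mu_0>0$ with the following property. Let $K\ge1$ be an integer, let $t\le2^{n/6}$, and suppose that*
$$\mu=\min\{\,n/K,\ (t/K^2)^{1/3}\,\}\ge\mu_0.$$
*Then learning $C_t$ with hypotheses in $C^\pm_{Kt}$ takes at least $2^{c\mu}$ membership and equivalence queries.*

Note that $\mu=n/K$ when $t\ge n^3$.

### 4.1 The Construction

Take integers $j\ge k\ge10$ and a power of two $L=2^P>4j^2+4j$. Put $R=4j+1$, $\beta=k+1$ and $u=300\beta$. Each variable $v$ has a *coarse part* $s(v)$ and a *fine part* $e(v)$. Its weight in $f$ is $u\,s(v)+e(v)$, and the threshold is $6Lu+147\beta$.

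1. There are three blocks $X,Y,Z$ of $2j$ variables each, with coarse parts $R+1$, $1$ and $R$ respectively. The fine part is $1$ on a uniformly random $k$-subset $H\subset X$, and $0$ on the rest of the blocks.
2. There are nine *grid variables* $v_{pq}$, $1\le p,q\le3$. With $(d_1,d_2,d_3)=(2j,\,j,\,jR)$ and $M$ as in Lemma 3,
$$s(v_{pq})=2L-[p=1]\,d_q,\qquad e(v_{pq})=\beta M_{pq}-[p=1].$$
3. There are *ruler variables* $r_0$ and $r_p,r_p',c_p$ for $1\le p\le P$. Their fine parts are $0$, and
$$s(r_0)=L,\qquad s(r_p)=s(r'_p)=L+2^p-1,$$
$$s(c_1)=5L-j(R+1),\qquad s(c_p)=4L-2^p+2\quad(p\ge2).$$

This makes $6j+3P+10$ variables, with positive weights at most $5Lu=1500\beta L$. Every ruler variable has coarse part at least $L$. Let $g(x)$ be the more likely value of $f(x)$.

### 4.2 The Analysis

**Lemma 9** *For every $x$, $\Pr[f(x)\ne g(x)]\le2k^22^{-k}$.*

**Proof:** Let $G$ be the set of grid variables in $x$, and let $M(G)$ be the sum of the corresponding entries of $M$. The weight of $x$ minus the threshold is $u(s(x)-6L)+\phi$, where
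$$\phi=\beta\big(M(G)-147\big)-|G\cap\text{row }1|+|x\cap H|.$$
Since $0\le M(G)\le441$, we have $|\phi|<u$. So $f(x)$ does not depend on $H$ when $s(x)\ne6L$.

Let $s(x)=6L$. If $M(G)>147$ then $\phi\ge\beta-3\ge0$. If $M(G)<147$ then $\phi\le k-\beta<0$. By Lemma 3, it remains to consider the case where $G$ is a row or a column.

The coarse sum of $x\setminus G$ is then $3j+jR$ for row 1, zero for rows 2 and 3, and $d_q$ for column $q$. All these numbers are less than $L$, so $x$ has no ruler variable. If $x$ has $i_X,i_Y,i_Z$ variables from the three blocks, this coarse sum equals
$$(i_X+i_Y)+R\,(i_X+i_Z).$$
Since $i_X+i_Y<R$, both brackets are determined. For row 1 they are $3j$ and $j$, which together with $i_Y\le2j$ forces $i_X=j$. In the other cases one bracket is zero, so $i_X=0$. The possibilities are exactly these:

| $G$ | $(i_X,i_Y,i_Z)$ | $\phi$ | $g(x)$ |
|---|---|---|---|
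| row 1 | $(j,2j,0)$ | $\lvert x\cap H\rvert-3$ | 1 |
| row 2 or row 3 | $(0,0,0)$ | $0$ | 1 |
| column 1 | $(0,2j,0)$ | $-1$ | 0 |
| column 2 | $(0,j,0)$ | $-1$ | 0 |
| column 3 | $(0,0,j)$ | $-1$ | 0 |

Only the first line depends on $H$. There $f(x)=0$ requires $k-2$ elements of $H$ to avoid a fixed half of $X$. This has probability at most $\binom k22^{-(k-2)}\le2k^22^{-k}<1/2$. □

**Lemma 10** *Every integer representation of $g$ has a weight of absolute value greater than $Lj/4$.*

**Proof:** Let $w$ be such a representation. Split $X$ into its lighter half $X^-$ and its heavier half $X^+$ under $w$, and do the same for $Y$ and $Z$. By the table, the points
$$\text{row }1\cup X^-\cup Y,\qquad \text{row }2,\qquad \text{row }3$$
are true, and the points
$$\text{column }1\cup Y,\qquad \text{column }2\cup Y^+,\qquad \text{column }3\cup Z^+$$
are false. Compare them in pairs and add. The grid variables and $Y$ cancel, leaving
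$$w(X^-)>w(Y^+)+w(Z^+).$$

Let $\xi$ be the largest weight in $X^-$, and let $\eta,\zeta$ be the smallest weights in $Y^+,Z^+$. Then $j\xi>j\eta+j\zeta$, so $\xi\ge\eta+\zeta+1$ by integrality. Passing to the opposite halves, we get
$$w(X^+)\ge j\xi\ge j\eta+j\zeta+j\ge w(Y^-)+w(Z^-)+j. \tag{5}$$

The ruler amplifies this gap. On points without grid variables, $g(x)=[s(x)>6L]$. Put
$$\rho_p=\min\{w(r_p),w(r'_p)\}-w(r_0).$$
The points $\{c_1,r_1\}\cup Y^-\cup Z^-$ and $\{c_1,r_0\}\cup X^+$ have coarse sums $6L+1$ and $6L$. The same holds with $r_1'$ in place of $r_1$. Comparing them and using (5) gives $\rho_1>j$.

For $p\ge2$, the points $\{c_p,r_p,r_0\}$ and $\{c_p,r'_p,r_0\}$ have coarse sum $6L+1$, and $\{c_p,r_{p-1},r'_{p-1}\}$ has coarse sum $6L$. Hence $\rho_p>2\rho_{p-1}$. Therefore $\rho_P>Lj/2$, and $\rho_P$ is a difference of two weights. □

**Proof of Theorem 8:** Let $k=\lfloor c_0\mu\rfloor$ for a small absolute constant $c_0$, and take $\mu_0$ large enough that $k\ge10$. Let $j=12000K\beta$.

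Since $j=O(c_0n)$ and $\beta j^2=O(c_0^3t)$, we can choose $c_0$ so that
$$6j+10\le n/2\qquad\text{and}\qquad 24000\beta j^2\le t.$$
Let $L$ be the largest power of two with $1500\beta L\le t$. Then $L>t/(3000\beta)\ge8j^2$, so the construction applies. It uses at most $n$ variables, since $3P\le3\log_2t\le n/2$. Give the other variables weight $0$.

Now $f\in C_t$, while $Lj/4=3000K\beta L>Kt$. So $g\notin C_{Kt}^\pm$ by Lemma 10. Lemmas 1 and 9 give the lower bound $2^k/(4k^2)-1$. This is at least $2^{c\mu}$ for $c=c_0/2$ when $\mu_0$ is large. □

Taking $K=1$, we obtain the following.

**Corollary 11** *If $t=\omega(\log^3n)$ and $t=2^{o(n)}$, then $C_t$ is not learnable with $\mathrm{poly}(n,t)$ membership and proper equivalence queries.*

## 5 The Algorithm

In this section we show that the exponent $n/K$ in Theorem 8 is optimal up to a factor $O(\log n)$.

**Theorem 12** *For integers $1\le K\le n$ and $1\le t\le2^n$, the class $C_t$ can be learned deterministically with $O(n^{9+5n/K})$ equivalence queries with hypotheses in $C_{Kt}$, and no membership queries.*

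The algorithm follows a familiar scheme: ask a hypothesis that agrees with the remaining candidates wherever they are nearly unanimous [BCGS02, HLM21]. The difficulty is to find such a hypothesis in $C_{Kt}$. An average of candidates has fractional weights, and one wrong candidate may outweigh many correct ones. We handle the first problem with Lemma 4, and the second by removing outliers, in the spirit of [DV04].

We may assume that $n$ is large. Put
$$T=n^5,\qquad m=\lfloor K^2T^{1+n/K}\rfloor+1,\qquad \epsilon=\frac1{2m}.$$

### 5.1 Finding a Hypothesis

**Lemma 13** *Let $\emptyset\ne F\subseteq C_t$. Let $E$ be the set of points $x$ at which at least a $1-\epsilon$ fraction of $F$ take a common value $g(x)$. Then some $h\in C_{Kt}$ agrees with $g$ on $E$.*

**Proof:** Write each member of $F$ as $[a\cdot x\ge b]$ with $a\in\{0,\dots,t\}^n$ and $0\le b\le nt+1$. Associate with it the vector $(a,b-\frac12)$. For $x\in E$ and $z\in\mathbb R^{n+1}$ put
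$$\psi_x(z)=(2g(x)-1)\;z\cdot(x,-1).$$
A member of $F$ agrees with $g$ at $x$ exactly when $\psi_x$ is positive on its vector. Call $(a,\theta)$ *good* if $\psi_x(a,\theta)>0$ for all $x\in E$. It suffices to find a good vector with $a\in\{0,\dots,Kt\}^n$, since then $h=[a\cdot x\ge\lceil\theta\rceil]$ works.

*Step 1: sampling.* Draw $m$ members of $F$ uniformly and independently. At a fixed $x\in E$, the probability that more than $n$ of them disagree with $g$ is at most $(m\epsilon)^{n+1}=2^{-n-1}$. So we can fix a list of $m$ members of which at most $n$ disagree with $g$ at each $x\in E$.

*Step 2: integrality.* Classify the $K$-subsets of $\{1,\dots,m\}$ by the sum of their weight vectors modulo $T$. Some class has at least
$$(m/K)^K/T^n>(KT)^K\ge K!\,(T-1)^K$$
members. Apply Lemma 4 to this class and delete the common intersection. We obtain $T$ disjoint nonempty sets of size at most $K$, whose weight sums are still congruent modulo $T$.

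Let $z_1,\dots,z_T$ be the sums of the associated vectors over these sets. Each $\psi_x(z_i)$ is a multiple of $\frac12$. By disjointness, for each $x\in E$ it is positive for all but at most $n$ indices $i$.

For nonempty $U\subseteq\{1,\dots,T\}$, choose integers $m_i\in\{\lfloor T/|U|\rfloor,\lceil T/|U|\rceil\}$, $i\in U$, with sum $T$. They are positive and within a factor $2$ of each other. Put
$$z_U=\frac1T\sum_{i\in U}m_iz_i.$$
A sum of $T$ congruent vectors is divisible by $T$. So the first $n$ coordinates of $z_U$ lie in $\{0,\dots,Kt\}$.

*Step 3: removing outliers.* Suppose that no $z_U$ is good. Let $|U|>n$, take $x\in E$ with $\psi_x(z_U)\le0$, and put $y_i=\psi_x(z_i)$ for $i\in U$. Some $y_i$ is positive, so some $y_i$ is negative. Let $y_{i^*}=-D$ be the smallest, so that $D\ge\frac12$. The negative $y_i$ total at most $nD$ in absolute value. Since $\sum m_iy_i\le0$, the positive ones total at most $2nD$.

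Define the positive definite matrix $A_U=I+\sum_{i\in U}z_iz_i^{\mathsf T}$. For $v=(x,-1)$,
$$v^{\mathsf T}A_Uv\le n+1+(3nD)^2\le12n^2D^2.$$
By Cauchy–Schwarz, $D^2\le(v^{\mathsf T}A_Uv)(z_{i^*}^{\mathsf T}A_U^{-1}z_{i^*})$. Therefore
$$\det A_{U\setminus\{i^*\}}=\big(1-z_{i^*}^{\mathsf T}A_U^{-1}z_{i^*}\big)\det A_U\le e^{-1/(12n^2)}\det A_U.$$

Start with all $T$ indices and remove $T-n$ of them in this way. Every $A_U$ has determinant at least $1$, and $\|z_i\|^2\le5n^4t^2$. Hence
$$\frac{T-n}{12n^2}\le\ln\det A_{\{1,\dots,T\}}\le(n+1)\ln(1+5Tn^4t^2)=O(n^2).$$
This is false for $T=n^5$ and large $n$. □

### 5.2 Complexity

**Proof of Theorem 12:** Keep the set $F$ of members of $C_t$ that are consistent with all answers so far. Find $h$ as in Lemma 13 by exhaustive search, and ask it.

A counterexample $x$ eliminates every member of $F$ that agrees with $h$ at $x$. If $x\in E$, this is at least a $1-\epsilon$ fraction of $F$. If $x\notin E$, each of the two values is taken by more than an $\epsilon$ fraction. In both cases at most $(1-\epsilon)|F|$ members remain, and the target is among them.

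Since $|C_t|\le(t+1)^n(nt+2)$, the number of queries is at most
$$1+\epsilon^{-1}\ln|C_t|=O(mn^2)=O(n^{9+5n/K}).\qquad\square$$

## References

- [A88] D. Angluin. Queries and concept learning. *Machine Learning* 2:319–342, 1988.
- [A90] D. Angluin. Negative results for equivalence queries. *Machine Learning* 5:121–150, 1990.
- [AAB14] H. Abasi, A. Z. Abdi and N. H. Bshouty. Learning Boolean halfspaces with small weights from membership queries. *ALT*, 96–110, 2014.
- [AABRS99] E. Abboud, N. Agha, N. H. Bshouty, N. Radwan and F. Saleh. Learning threshold functions with small weights using membership queries. *COLT*, 318–322, 1999.
- [BCGS02] J. L. Balcázar, J. Castro, D. Guijarro and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science* 288, 2002.
- [CV10] D. V. Chistikov and A. A. Voronenko. Learning read-once functions using subcube identity queries. arXiv:1007.1073, 2010.
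- [DV04] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* 68, 2004.
- [ER60] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35:85–90, 1960.
- [FK14] J. Freixas and S. Kurz. On minimum integer representations of weighted games. *Mathematical Social Sciences* 67, 2014. arXiv:1103.0868.
- [H95] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- [HKSS12] L. Hellerstein, D. Kletenik, L. Sellie and R. Servedio. Tight bounds on proper equivalence query learning of DNF. *COLT*, 2012. arXiv:1111.1124.
- [HLM21] S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021. arXiv:2102.01646.
- [HPRW96] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *Journal of the ACM* 43, 1996.
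- [MT89] W. Maass and G. Turán. On the complexity of learning from counterexamples. *FOCS*, 1989.
- [PV88] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM* 35, 1988.
- [TZ95] A. Taylor and W. Zwicker. Simple games and magic squares. *Journal of Combinatorial Theory, Series A* 71, 1995.
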